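\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{mathptmx}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theo}{Theorem}[section]
\newtheorem{coro}[theo]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Weighted Kolmogorov Smirnov testing: a short proof of the
limit theorem by a Brownian time change}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Weighted Kolmogorov Smirnov (WKS) test for gene set enrichment
rests on a functional limit theorem of Charmpi and Ycart. They deduced
it from Donsker's theorem and a preservation theorem for Donsker
classes. A direct proof is given here, which uses neither. Up to
normalization, the weighted empirical process is a conditional
expectation of its own limit, run on a random clock. The clock
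converges by the law of large numbers, so the continuity of Brownian
paths controls the oscillations of the empirical process. What remains
is the central limit theorem in finite dimension. No chaining, entropy
bound, tightness criterion, or previous invariance principle is needed.
\end{abstract}

\section{Introduction}
Gene Set Enrichment Analysis (GSEA), due to \cite{Subramanian05}, asks
whether the genes of a given set carry unusually large or small
weights, such as expression levels. In the model of \cite{CY14}, genes
are points of $[0,1]$ and weights are the values of a function $g$.
Under the null hypothesis, a gene set of size $n$ consists of
independent uniform points $U_1,\ldots,U_n$. The share of its total
weight that lies in $[0,t]$ is:
\begin{equation}
\label{defSn}
S_n(t)=\frac{\sum_{k=1}^n g(U_k)\,\I_{U_k\leqslant t}}
{\sum_{k=1}^n g(U_k)}\;.
\end{equation}
Their Weighted Kolmogorov Smirnov (WKS) test rejects the null
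hypothesis when the uniform distance from $S_n$ to its limit is large.
The p-values come from their Theorem 1.1, restated below.

\begin{theo}[Charmpi and Ycart]
\label{th:main}
Suppose that $g$ is continuous and positive on $[0,1]$, and that
$G(t)=\int_0^t g(u)\dd u$ satisfies $G(1)=1$. For independent uniform
random variables $U_1,U_2,\ldots$ on $[0,1]$ and a standard Brownian
motion $W$, set:
$$
Z_n(t)=\sqrt{n}\,\bigl(S_n(t)-G(t)\bigr)
\quad\mbox{and}\quad
Z(t)=\int_0^t g(u)\dd W_u-G(t)\int_0^1 g(u)\dd W_u\;.
$$
Then $Z_n$ converges weakly to $Z$ in $\ell^\infty([0,1])$.
\end{theo}

For $g\equiv 1$, this is the theorem of \cite{Donsker52} on the
empirical distribution function. Convergence at finitely many points
is immediate, and the difficulty is to control $Z_n$ between those
points. In \cite{CY14}, that control is imported from Donsker's theorem
and from Corollary 9.32 of \cite{Kosorok08}. The purpose of this note
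is to obtain it directly, by comparing the oscillations of $Z_n$ with
those of $Z$ itself.

The comparison is made by Gaussian randomization, a classical device.
The closest earlier work in method is that of \cite{GZ84,GZ91}, where
empirical processes over general classes of functions are controlled
through conditionally Gaussian ones. In the present case, the
conditionally Gaussian process does not have to be estimated: it is
obtained from Brownian motion by a time change, and it converges path
by path. Each ingredient is standard. The contribution is their
arrangement into a short and complete proof, of which I know no earlier
appearance.

Section \ref{proof} contains the proof, followed by the limit law of
the test statistic. Two by-products and a comparison with other proofs
are given in section \ref{appli}.

\section{Theoretical background}
\label{proof}
Apart from the strong law of large numbers, and the central limit
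theorem and Slutsky's lemma in $\mathbb{R}^d$, two textbook facts on
Brownian motion will be used: see \cite{KS91}.
\begin{itemize}
\item[(a)] The integrals $\int_0^1 f\dd W$, for $f\in L^2([0,1])$, are
jointly Gaussian and centered, with covariances $\int_0^1 f_1f_2\dd u$.
As usual, $Z$ is taken in its version with continuous paths.
\item[(b)] A standard Brownian motion $B$ has continuous paths, and
$M_c=\max_{[0,c]}|B|$ satisfies $\E M_c^2\leqslant 2c$. (By the
reflection principle, $\max_{[0,c]}B$ and $\max_{[0,c]}(-B)$ are both
distributed as $|B(c)|$.)
\end{itemize}
Write $\|\cdot\|$ for the supremum norm and $\E^*$ for outer
expectation. Theorem \ref{th:main} means that
\begin{equation}
\label{weak}
\lim_{n\to\infty}\E^*H(Z_n)=\E H(Z)\;,
\end{equation}
for every bounded continuous function $H$ on $\ell^\infty([0,1])$. For
$x\in\ell^\infty([0,1])$ and an integer $m\geqslant 1$, let:
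$$
\Pi_mx(t)=x\bigl(\lfloor mt\rfloor/m\bigr)
\quad\mbox{and}\quad
\omega_m(x)=\|x-\Pi_mx\|\;.
$$
The seminorm $\omega_m(x)$ is at most $2\|x\|$, and it tends to $0$ as
$m\to\infty$ if $x$ is continuous. All processes below have
right-continuous paths. For them, $\omega_m$ is a supremum over
rational $t$. It is thus measurable, and its law is determined by the
finite dimensional distributions.

\begin{proof}[Proof of Theorem \ref{th:main}]
As in \cite{CY14}, the denominator of (\ref{defSn}) is first set aside.
Let:
$$
f_t(u)=g(u)\bigl(\I_{u\leqslant t}-G(t)\bigr)\;,\quad
R_n(t)=\frac{1}{\sqrt n}\sum_{k=1}^n f_t(U_k)\;,\quad
\bar g_n=\frac1n\sum_{k=1}^n g(U_k)\;.
$$
Then $Z_n=R_n/\bar g_n$, $Z(t)=\int_0^1f_t\dd W$, and
$\int_0^1f_t\dd u=0$. The heart of the proof is the following
comparison, which is established in the first two steps:
\begin{equation}
\label{key}
\limsup_{n\to\infty}\E\,\omega_m(R_n)\leqslant\sqrt{2\pi}\;\E\,\omega_m(Z)\;,
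\quad\mbox{and}\quad
\lim_{m\to\infty}\E\,\omega_m(Z)=0\;.
\end{equation}

\medskip\noindent
\emph{Step 1: Gaussian randomization.}
Let $(U'_k)$ be uniform on $[0,1]$ and $(\xi_k)$ be standard Gaussian,
all variables $U_k,U'_k,\xi_k$ being independent. Set $\tilde U_k=U_k$
if $\xi_k>0$, and $\tilde U_k=U'_k$ otherwise. Whatever the values of
$(\xi_k)$, the $\tilde U_k$ are independent and uniform. Hence the
sequences $(\tilde U_k)$ and $(\xi_k)$ are independent. Define:
$$
\Gamma_n(t)=\frac{1}{\sqrt n}\sum_{k=1}^n\xi_k\,f_t(\tilde U_k)\;.
$$
Let $\E'$ denote integration over $(\xi_k)$ and $(U'_k)$, with $(U_k)$
held fixed. Since $f_t(U'_k)$ has mean zero,
$$
\E'\bigl[\xi_k\,f_t(\tilde U_k)\bigr]
=\E\bigl[\xi_k\,\I_{\xi_k>0}\bigr]\,f_t(U_k)
=\frac{f_t(U_k)}{\sqrt{2\pi}}\;.
$$
Thus $R_n(t)=\sqrt{2\pi}\;\E'\,\Gamma_n(t)$ for every $t$, and so
$|R_n(t)-\Pi_mR_n(t)|\leqslant\sqrt{2\pi}\;\E'\omega_m(\Gamma_n)$.
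Taking the supremum over $t$, then the expectation, gives:
\begin{equation}
\label{sym}
\E\,\omega_m(R_n)\leqslant\sqrt{2\pi}\;\E\,\omega_m(\Gamma_n)\;.
\end{equation}

\medskip\noindent
\emph{Step 2: time change.}
Let $B$ be a standard Brownian motion, independent of $(\tilde U_k)$.
Consider two nondecreasing clocks, with values in $[0,c]$, where
$c=\|g\|^2$:
$$
V_n(t)=\frac1n\sum_{k=1}^n g^2(\tilde U_k)\,\I_{\tilde U_k\leqslant t}
\quad\mbox{and}\quad
V(t)=\int_0^t g^2(u)\dd u\;.
$$
Given $(\tilde U_k)$, the processes
$n^{-1/2}\sum_{k=1}^n\xi_k\,g(\tilde U_k)\I_{\tilde U_k\leqslant t}$ and
$B(V_n(t))$ are both centered Gaussian, with covariance
$V_n(s\wedge t)$. Likewise, $\int_0^tg\dd W$ and $B(V(t))$ are both
centered Gaussian, with covariance $V(s\wedge t)$. From each of these
four processes, subtract $G(t)$ times its value at $1$. It follows that
$\Gamma_n$ and $Z$ have the same finite dimensional distributions as,
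respectively:
\begin{equation}
\label{defY}
Y_n(t)=B(V_n(t))-G(t)\,B(V_n(1))
\quad\mbox{and}\quad
Y(t)=B(V(t))-G(t)\,B(V(1))\;.
\end{equation}
By monotonicity, for every integer $r\geqslant1$,
\begin{equation}
\label{GC}
\|V_n-V\|\leqslant
\max_{0\leqslant j\leqslant r}\bigl|V_n(j/r)-V(j/r)\bigr|+c/r\;.
\end{equation}
So $\|V_n-V\|\to0$ a.s., by the law of large numbers. As $B$ is
uniformly continuous on $[0,c]$, also $\|Y_n-Y\|\to0$ a.s. Moreover $Y$
is continuous, and both $\|Y_n\|$ and $\|Y\|$ are at most $2M_c$, which
is integrable. By dominated convergence,
$$
\E\,\omega_m(\Gamma_n)=\E\,\omega_m(Y_n)
\;\xrightarrow[n\to\infty]{}\;
\E\,\omega_m(Y)=\E\,\omega_m(Z)
\;\xrightarrow[m\to\infty]{}\;0\;.
$$
Together with (\ref{sym}), this proves (\ref{key}).

\medskip\noindent
\emph{Step 3: passage to the limit.}
The centered vectors $(f_{j/m}(U_1))_{0\leqslant j\leqslant m}$ and
$(Z(j/m))_{0\leqslant j\leqslant m}$ have the same covariance matrix by
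(a), and the second is Gaussian. Since $\bar g_n\to1$ a.s., the central
limit theorem and Slutsky's lemma in $\mathbb{R}^{m+1}$ give
$\E H(\Pi_mZ_n)\to\E H(\Pi_mZ)$, for each $m$ and each bounded
continuous $H$. If $|H|\leqslant1$ and $H$ is $1$-Lipschitz, then:
$$
|H(Z_n)-H(\Pi_mZ_n)|\leqslant2\,\omega_m(R_n)+2\,\I_{\bar g_n<1/2}
\quad\mbox{and}\quad
|H(Z)-H(\Pi_mZ)|\leqslant\omega_m(Z)\;.
$$
These upper bounds are measurable, so (\ref{key}) yields:
$$
\limsup_{n\to\infty}\bigl|\E^*H(Z_n)-\E H(Z)\bigr|
\leqslant\bigl(2\sqrt{2\pi}+1\bigr)\,\E\,\omega_m(Z)
\;\xrightarrow[m\to\infty]{}\;0\;.
$$
By scaling, (\ref{weak}) holds for all bounded Lipschitz $H$. This
suffices, by the usual portmanteau argument. Indeed, a bounded
continuous $H$ is the decreasing pointwise limit of the bounded
Lipschitz functions $H_j(x)=\sup_y\{H(y)-j\|x-y\|\}$. Therefore
$\limsup_n\E^*H(Z_n)\leqslant\inf_j\E H_j(Z)=\E H(Z)$. The same holds
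for $-H$, and $\E^*H(Z_n)\geqslant-\E^*[-H(Z_n)]$ gives the matching
lower bound.
\end{proof}

The limit law of the WKS statistic follows, in time-changed form.

\begin{coro}
\label{co:sup}
In the setting of Theorem \ref{th:main}, with $V(t)=\int_0^tg^2(u)\dd u$,
the statistic $T_n^*=\|Z_n\|$ converges in distribution to:
$$
T=\sup_{t\in[0,1]}\bigl|\,B(V(t))-G(t)\,B(V(1))\,\bigr|\;.
$$
\end{coro}
\begin{proof}
Apply (\ref{weak}) to $H(x)=h(\|x\|)$, where $h$ is bounded and
continuous on $\mathbb{R}$. By (\ref{defY}), $\|Z\|$ is distributed as
$\|Y\|=T$.
\end{proof}

\section{Application and comparison}
\label{appli}
\subsection{Implementation}
The objects of the proof are also those needed for computing p-values.
The path $\Pi_mY$ can be simulated exactly, from $m$ independent
centered Gaussian increments with variances $V(j/m)-V((j-1)/m)$. Since
$0\leqslant T-\|\Pi_mY\|\leqslant\omega_m(Y)$, the simulated maximum
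underestimates $T$, with mean error at most $\E\,\omega_m(Z)$.
Algorithm 1 of \cite{CY14} is recovered when the variances are
approximated by $g^2((j-1)/m)/m$.

\subsection{Irregular weights}
The continuity of $g$ served only to make it bounded and measurable. In
fact, the proof covers any Borel function $g\geqslant0$ with $G(1)=1$
and $V(1)<\infty$, if $Z_n$ is set to $0$ when $\bar g_n=0$. This
extension also follows from the general theory; here it takes two
changes, both in Step 2.

Firstly, the term $c/r$ in (\ref{GC}) becomes
$\max_j\{V(j/r)-V((j-1)/r)\}$, which tends to $0$ because $V$ is
continuous. Both clocks stay in the a.s.\ bounded interval
$[0,\sup_nV_n(1)]$, so $\|Y_n-Y\|\to0$ a.s., as before. Secondly,
conditioning on $V_n(1)$ in (b) gives
$\E\|Y_n\|^2\leqslant8\,\E V_n(1)=8V(1)$, and the same bound holds for
$Y$. Uniform integrability then replaces dominated convergence.

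\subsection{Comparison with classical proofs}
Theorem \ref{th:main} takes few lines if a functional limit theorem may
be quoted. Proofs must therefore be compared together with the results
they rely on.

The proof of \cite{CY14} assumes the case $g\equiv1$. It then uses the
fact that a uniformly bounded Donsker class remains Donsker after
multiplication by a bounded measurable function. That fact is a
consequence of the theorem on Lipschitz transformations of Donsker
classes \citep[section 2.10]{VW96}. One may instead quote a central
limit theorem under bracketing or uniform entropy
\citep[section 2.5]{VW96}; these are proved by chaining and exponential
inequalities. The direct method of \cite{Billingsley68} needs the
Skorokhod topology, a tightness criterion with its maximal inequality,
and a fourth order moment bound on increments.

Two more elementary arguments cover special cases. For constant
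weights, \cite{Marckert08} corrects a Poisson random walk into a
bridge, and invokes the invariance principle for random walks. The
integration by parts of \cite{RW17} passes from constant weights to
weights of bounded variation, which a continuous $g$ need not have.

Section \ref{proof} treats constant and non-constant weights at once,
and quotes no limit theorem in infinite dimension. Its only inputs on
sample paths are (a) and (b), which concern Brownian motion alone. Its
debts are the following. Inequality (\ref{sym}) is the classical
Gaussian symmetrization inequality, usually derived in two stages
through random signs \citep[Lemmas 4.5 and 6.3]{LT91}; the variables
$\tilde U_k$ merge those stages into one identity. Inequality
(\ref{GC}) is the usual Glivenko--Cantelli argument. Random changes of
time, and the approximation scheme of Step 3, are found in
\citet[section 17 and Theorem 4.2]{Billingsley68}.

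\section{Conclusion}
The limit theorem behind the WKS test has been proved at full strength,
from the finite dimensional central limit theorem and two observations.
The process $R_n$ is a constant multiple of a conditional mean of the
randomized process $\Gamma_n$. In law, $\Gamma_n$ differs from the
limit $Z$ only by its clock, which converges by the law of large
numbers. Donsker's theorem for the uniform empirical process comes out
as the particular case $g\equiv1$.

\end{document}
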